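# Ordinal Interval Revision with and without Independence: Characterisations for Finite and Infinite Languages

Claude

*Autonomous unpublished manuscript*

**Abstract** Booth and Chandler characterised the 'proper ordinal interval' (POI) operators of iterated belief revision, for finitely generated languages, by postulates that include the principle (P), or 'Independence'. They left open the case of the 'basic ordinal interval' (BOI) operators, for which (P) can fail. Assuming the AGM postulates and irrelevance of syntax, we characterise both families, for propositional languages of any size, by independent postulates in two sentence variables. For BOI operators it is not enough to weaken (P) to the corresponding Darwiche–Pearl postulates: a new symmetry principle is needed. We also characterise the wider family that results from dropping the interval conditions altogether, by the first Darwiche–Pearl postulate and a condition on cycles of length four. Length three does not suffice. Finally, we show that if no state has a complete belief set, then everything required beyond the Darwiche–Pearl postulates and (P) reduces to one conditional equation.

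## 1 Introduction

The postulates of Darwiche & Pearl [1997], henceforth the DP postulates, leave the outcome of two successive revisions largely undetermined. Natural [Boutilier, 1996], lexicographic [Nayak, Pagnucco, and Peppas, 2003] and restrained [Booth and Meyer, 2006] revision each close the gap by making this outcome a function of the prior ordering of worlds, a commitment criticised in [Booth and Chandler, 2017]. Booth & Chandler [2018; 2020], building on [Booth and Meyer, 2011], proposed a more flexible model. Each world has two positions on a plausibility scale, one for inputs that it satisfies and one for inputs that it falsifies. Revision sends every world to the appropriate position and then promotes the best models of the input. Their main theorem characterises the resulting POI operators over a finitely generated language. Its proof relies on the principle (P) [Booth and Meyer, 2006; Jin and Thielscher, 2007], which rules out natural revision. They left for future work the BOI operators, in which the two positions of a world may coincide.

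To our knowledge, this problem has remained open. The closest later work is that of Chandler & Booth [2019; 2023], who isolate a principle of independence of irrelevant alternatives that we shall also use, but whose characterisation covers only natural, restrained and lexicographic revision. The interval models of Booth & Varzinczak [2026] concern single revisions.

Here we solve the BOI problem and extend the POI theorem in two further directions. First, we remove the restriction to finitely generated languages. Second, we characterise what the construction yields when the two positions of a world are unrelated, so that only the first DP postulate is guaranteed. We also determine how much work the postulates do. Our lists for the POI and BOI families are independent, and the obvious candidate list for the BOI family is incomplete. Yet if no belief set is complete, as with finitely axiomatisable belief sets over infinitely many atoms, the POI operators are just the admissible operators that satisfy the following: when $A$ leads one to reject $B$, revising by $A$ and then $B$ yields the same beliefs as revising by $B\to A$ and then $B$.

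We proceed as follows. 'Preliminaries' fixes notation and standing assumptions. 'Three families of operators' gives the constructions and recalls Booth & Chandler's theorem. 'The principles' introduces our postulates, and 'Characterisations' states the main result. 'Which postulates are needed?' treats redundancy and independence, and 'Conclusions and further work' records what is left open. The proofs are in the appendix.

## 2 Preliminaries

Let $L$ be a propositional language over any set of atoms. We call $L$ *finite* if this set is finite. We write $W$ for the set of worlds, $[\![A]\!]$ for the set of models of $A$, and $\mathrm{Th}(S)$ for the set of sentences true throughout $S\subseteq W$. Each belief state $\Psi$ has a consistent, deductively closed belief set $[\Psi]$, which is *complete* if it has just one model. An operator $\ast$ maps a state and a consistent sentence to a state.

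**Standing assumptions.** Every operator is assumed to satisfy the AGM postulates [Alchourrón, Gärdenfors, and Makinson, 1985; Darwiche and Pearl, 1997] and irrelevance of syntax:

> **(Eq)** If $A\equiv C$, then $[(\Psi\ast A)\ast B]=[(\Psi\ast C)\ast B]$.

We therefore identify equivalent sentences and treat $L$ as a Boolean algebra.

Since worlds need not be definable, we work with orderings of sentences. A *Grove ordering* of a Boolean algebra is a total preorder (TPO) in which $X\vee Y$ is level with the lower of $X$ and $Y$, and every $X\neq\bot$ is strictly below $\bot$. By [Grove, 1988], AGM provides each state with a unique Grove ordering $\preceq_\Psi$ of $L$ such that, for consistent $A$,

$$\neg C\notin[\Psi\ast A]\quad\text{iff}\quad A\wedge C\preceq_\Psi A.\tag{1}$$

Thus, for consistent $X\vee Y$, we have $X\preceq_\Psi Y$ iff $\neg X\notin[\Psi\ast(X\vee Y)]$. When $L$ is finite we identify worlds with the sentences defining them, and $\preceq_\Psi$ restricts to the usual TPO on $W$ [Katsuno and Mendelzon, 1991].

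With $\Psi$ fixed, we write $\preceq$ for $\preceq_\Psi$ and $\preceq_A$ for $\preceq_{\Psi\ast A}$, using $\prec$ and $\sim$ for the strict and symmetric parts. We say that $A$ *excludes* $B$ if $\neg B\in[\Psi\ast A]$. This is equivalent to $A\prec A\wedge B$, and also to $\top\prec_A B$. By AGM,

$$\text{if $A$ does not exclude $B$, then } [(\Psi\ast A)\ast B]=\mathrm{Cn}([\Psi\ast A]\cup\{B\}).\tag{2}$$

As in [Booth and Meyer, 2006], two sentences *counteract* if each excludes the other.

The DP postulates and (P) are:

> **(C1)** If $B\vdash A$, then $[(\Psi\ast A)\ast B]=[\Psi\ast B]$.
>
> **(C2)** If $B\vdash\neg A$, then $[(\Psi\ast A)\ast B]=[\Psi\ast B]$.
>
> **(C3)** If $A\in[\Psi\ast B]$, then $A\in[(\Psi\ast A)\ast B]$.
>
> **(C4)** If $\neg A\notin[\Psi\ast B]$, then $\neg A\notin[(\Psi\ast A)\ast B]$.
>
> **(P)** If $\neg A\notin[\Psi\ast B]$, then $A\in[(\Psi\ast A)\ast B]$.

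By (1), postulates (C1) and (C2) say that $\preceq_A$ agrees with $\preceq$ on the sentences entailing $A$ and on those entailing $\neg A$, respectively. For consistent $X\vdash A$ and $Y\vdash\neg A$, (C3) says that $X\prec Y$ implies $X\prec_A Y$, (C4) that $X\preceq Y$ implies $X\preceq_A Y$, and (P) that $X\preceq Y$ implies $X\prec_A Y$. So (P) entails (C3) and (C4). An operator satisfying (C1), (C2) and (P) is called *admissible*.

## 3 Three families of operators

Let $W^\pm$ consist of two copies, $x^+$ and $x^-$, of each world $x$.

**Definition 1.** An *ordinal pair (OP) assignment* is a TPO $\leq$ on $W^\pm$ in which every nonempty set of the form $[\![X]\!]^+\cup[\![Y]\!]^-$ has a least element. It is a *BOI assignment* if, for all $x,y\in W$,

$$x^+\leq x^-\qquad\text{and}\qquad x^+\leq y^+\ \text{ iff }\ x^-\leq y^-.$$

It is a *POI assignment* if, in addition, $x^+<x^-$ for all $x$.

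The requirement of least elements is automatic for finite $L$. Given a consistent input $A$, let $r_A(x)$ be $x^+$ if $x\in[\![A]\!]$ and $x^-$ otherwise. Let $m(A)$ be the set of $x\in[\![A]\!]$ for which $x^+$ is least in $[\![A]\!]^+$. We order the worlds by their images under $r_A$ and then move $m(A)$ to the front, a step that Booth & Chandler call *naturalisation*. The least models of a consistent $B$ in the resulting order form the set

$$m(A,B)=\begin{cases}m(A)\cap[\![B]\!]&\text{if this is nonempty,}\\ \{x\in[\![B]\!] : r_A(x)\leq r_A(y)\text{ for all }y\in[\![B]\!]\}&\text{otherwise.}\end{cases}$$

**Definition 2.** An assignment *represents* $\Psi$ if $[(\Psi\ast A)\ast B]=\mathrm{Th}(m(A,B))$ for all consistent $A,B$. We call $\ast$ an *OP (BOI, POI) operator* if every state is represented by an OP (BOI, POI) assignment.

Taking $B=\top$ gives $[\Psi\ast A]=\mathrm{Th}(m(A))$. For finite $L$, the POI and BOI operators are those of Booth & Chandler. Their definition passes through an intermediate belief state, which we omit because only its TPO is used. Lexicographic revision arises when every $x^+$ is below every $y^-$, restrained revision when each $x^-$ lies immediately above $x^+$ with no positive point level with it, and natural revision when $x^+$ and $x^-$ are level.

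For finite $L$, Booth & Chandler consider the following conditions, in which $x\in[\![A]\!]$, $y\in[\![\neg A]\!]$ and $x\notin\min(\preceq,[\![C]\!])$:

> **(α1)** If $z\preceq y$ and $y\preceq_A x$, then $z\preceq_C x$.
>
> **(α2)** If $z\preceq y$ and $y\prec_A x$, then $z\prec_C x$.
>
> **(α3)** If $z\prec y$ and $y\preceq_A x$, then $z\prec_C x$.

Their main result [2018, Theorem 2] is that, for finite $L$ and under our standing assumptions, $\ast$ is a POI operator iff it satisfies (C1), (C2), (P) and (α1)–(α3). Our proofs do not depend on it.

## 4 The principles

### 4.1 Postulates in two variables

An input $A$ is the conjunction of $B\to A$ and $\neg B\to A$. Our first principle says that, if $B$ then comes as a surprise, the second conjunct no longer matters:

> **(Imp)** If $\neg B\in[\Psi\ast A]$, then $[(\Psi\ast A)\ast B]=[(\Psi\ast(B\to A))\ast B]$.

This is a compact form of the principle of independence of irrelevant alternatives with respect to the input, due to Chandler & Booth [2019; 2023]. In terms of belief sets, that principle reads:

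> **(IIAI)** If $A$ and $C$ both exclude $B$, and $A\wedge B\equiv C\wedge B$, then $[(\Psi\ast A)\ast B]=[(\Psi\ast C)\ast B]$.

Its hypotheses pass from $B$ to every sentence entailing $B$. So its conclusion may equally be read as saying that $\preceq_A$ and $\preceq_C$ agree on all such sentences.

The next three principles compare the two orders in which a pair of inputs can arrive. They are Booth & Chandler's (Ω1)–(Ω3), *restricted to counteracting $A$ and $B$*:

> **(ω1)** If $\neg A\notin[\Psi\ast(A\vee B)]$ and $A\notin[(\Psi\ast A)\ast B]$, then $B\notin[(\Psi\ast B)\ast A]$.
>
> **(ω2)** If $\neg A\notin[\Psi\ast(A\vee B)]$ and $\neg A\in[(\Psi\ast A)\ast B]$, then $\neg B\in[(\Psi\ast B)\ast A]$.
>
> **(ω3)** If $\neg B\in[\Psi\ast(A\vee B)]$ and $A\notin[(\Psi\ast A)\ast B]$, then $\neg B\in[(\Psi\ast B)\ast A]$.

Some restriction is necessary for BOI operators, since Booth & Chandler show that (Ω1) entails (P).

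Without (P), an input may or may not break a tie. Our new principle requires that a tie which can be broken one way can also be broken the other way:

> **(Sym)** If $A,\neg A\notin[\Psi\ast B]$ and $A\in[(\Psi\ast(B\to A))\ast B]$, then $\neg A\in[(\Psi\ast(B\to\neg A))\ast B]$.

### 4.2 Loops

All of these principles prohibit short cycles of comparisons drawn from different posterior states. For $k\geq2$, with indices taken modulo $k$, consider:

> **(Loop$_k$)** Let $A_1,\dots,A_k$ and $B_1,\dots,B_k$ be consistent. Suppose that, for all $i$, $A_i$ excludes $B_i\vee B_{i+1}$ and $A_i\wedge B_{i+1}\equiv A_{i+1}\wedge B_{i+1}$. If $B_i\preceq_{A_i}B_{i+1}$ for all $i$, then $B_i\sim_{A_i}B_{i+1}$ for all $i$.

By (1), this is a condition on the belief sets $[(\Psi\ast A_i)\ast(B_i\vee B_{i+1})]$. It is modelled on the loop conditions for distance-based revision of Lehmann, Magidor & Schlechta [2001]. In that setting no bound on the length is possible [Ben-Naim, 2006]. In ours, four will be enough.

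**Proposition 1.** *(Imp), (IIAI) and (Loop$_2$) are equivalent, and (Loop$_{k+1}$) entails (Loop$_k$).*

**Proposition 2.** *(a) Given (C2), (Loop$_3$) entails (ω1)–(ω3). (b) Given (C1) and (C2), (Loop$_4$) entails (Sym). (c) (P) entails (Sym).*

## 5 Characterisations

### 5.1 Arbitrary languages

Our main result is the following.

**Theorem 1.** *Let $L$ be finite or infinite, and let $\ast$ satisfy AGM and (Eq).*

*(a) $\ast$ is a POI operator iff it satisfies (C1), (C2), (P), (Imp) and (ω1)–(ω3).*

*(b) $\ast$ is a BOI operator iff it satisfies (C1)–(C4), (Imp), (ω1)–(ω3) and (Sym).*

*(c) $\ast$ is an OP operator iff it satisfies (C1) and (Loop$_4$).*

For finite $L$, the postulates in (a) all follow from Booth & Chandler's list, so their completeness result is a special case.

The proof first reduces representability to a question about finite subalgebras of $L$. Within such a subalgebra we follow Booth & Chandler in reading the comparison of $x^+$ with $y^-$ off the revision by $\neg y$. We retain only the comparisons that naturalisation has not overwritten, show that they fit together, and then fill in the others.

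The loop conditions give a uniform description of the two interval families.

**Corollary 1.** *$\ast$ is a BOI operator iff it satisfies (C1)–(C4) and (Loop$_4$). It is a POI operator iff it is admissible and satisfies (Loop$_3$).*

### 5.2 BOI operators over finite languages

We can also answer Booth & Chandler's question in terms of their own postulates.

**Corollary 2.** *For finite $L$, $\ast$ is a BOI operator iff it satisfies (C1), (C2), (Sym) and (α1)–(α3).*

So (P) is to be replaced by (Sym). One might have expected (C3) and (C4) to be enough, but they are not. Take the prior $a\prec b\sim c\prec d$, and suppose that revision by $\neg c$ leaves $b$ and $c$ tied, while revision by $\neg b$ puts $c$ strictly below $b$. A BOI assignment would have to satisfy

$$c^+<b^-\leq c^-\leq b^+\leq c^+,$$

which is impossible. This behaviour is nevertheless compatible with the DP postulates and (α1)–(α3), as the proof of Proposition 4 shows.

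## 6 Which postulates are needed?

### 6.1 Cases in which (Imp) suffices

The cycle just displayed cannot be detected within one posterior ordering, because no input makes $b$ both true and false. If every possibility can be split into equally plausible parts, this obstacle disappears.

**Theorem 2.** *Let $\ast$ satisfy AGM and (Eq), and suppose that no state has a complete belief set.*

*(a) $\ast$ is a POI operator iff it is admissible and satisfies (Imp).*

*(b) $\ast$ is a BOI operator iff it satisfies (C1)–(C4) and (Imp).*

*(c) $\ast$ is an OP operator iff it satisfies (C1) and (Imp).*

The hypothesis holds whenever there are infinitely many atoms and all belief sets are finitely axiomatisable. It cannot hold for finite $L$. Even there, however, the remaining postulates constrain only priors of special shapes.

**Proposition 3.** *Let $L$ be finite, and assume (C1), (C2) and (Imp).*

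*(a) (ω1)–(ω3) hold at $\Psi$ if no world has exactly two worlds strictly below it in $\preceq_\Psi$. In particular, they hold if $[\Psi]$ has at least three models.*

*(b) (Sym) holds at $\Psi$ if no level of $\preceq_\Psi$ above the lowest contains exactly two worlds.*

### 6.2 Independence

In general, nothing can be omitted from our lists for the interval families.

**Proposition 4.** *Let $L$ have two atoms.*

*(a) In each of Theorem 1(a) and Theorem 1(b), no listed postulate follows from the others together with AGM and (Eq).*

*(b) Some operator satisfies AGM, (Eq), (C1)–(C4), (α1)–(α3) and (Loop$_3$), but is not an OP operator.*

By (b), (Sym) cannot be dropped from Corollary 2, and (Loop$_4$) cannot be weakened to (Loop$_3$) in Theorem 1(c) or Corollary 1. By (a) and Proposition 1, (Loop$_3$) cannot be weakened to (Loop$_2$) for POI operators.

## 7 Conclusions and further work

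Booth & Chandler's construction can be characterised without assuming (P), without assuming (C2), and without any bound on the size of the language. Its central property is (Imp). The other postulates that supplement the DP postulates and (P) are needed only because a revision can leave an agent with a complete belief set.

Two questions remain. One is to characterise the intermediate family in which $x^+<x^-$ is required but one interval may lie strictly inside another. The other, already raised by Booth & Chandler, is how the assignment of $\Psi\ast A$ should depend on that of $\Psi$. Our postulates, like theirs, look only two revisions ahead of each state.

## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50:510–530.

Ben-Naim, J. 2006. Lack of finite characterizations for the distance-based revision. arXiv:cs/0606082.

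Booth, R., and Chandler, J. 2017. The irreducibility of iterated to single revision. *Journal of Philosophical Logic* 46:405–418.

Booth, R., and Chandler, J. 2018. On strengthening the logic of iterated belief revision: Proper ordinal interval operators. arXiv:1807.09942.

Booth, R., and Chandler, J. 2020. Journal version of the preceding. *Artificial Intelligence* 285:103289.

Booth, R., and Meyer, T. 2006. Admissible and restrained revision. *Journal of Artificial Intelligence Research* 26:127–151.

Booth, R., and Meyer, T. 2011. How to revise a total preorder. *Journal of Philosophical Logic* 40:193–238.

Booth, R., and Varzinczak, I. 2026. Interval orders, biorders and credibility-limited belief revision. In *Proc. KR 2026*. arXiv:2604.27156.

Boutilier, C. 1996. Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic* 25:263–305.

Chandler, J., and Booth, R. 2019. Elementary iterated revision and the Levi Identity. In *Proc. LORI 2019*. arXiv:1907.01224.

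Chandler, J., and Booth, R. 2023. Elementary belief revision operators. *Journal of Philosophical Logic* 52. doi:10.1007/s10992-022-09672-6.

Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. *Artificial Intelligence* 89:1–29.

Doignon, J.-P.; Ducamp, A.; and Falmagne, J.-C. 1984. On realizable biorders and the biorder dimension of a relation. *Journal of Mathematical Psychology* 28:73–109.

Grove, A. 1988. Two modellings for theory change. *Journal of Philosophical Logic* 17:157–170.

Jin, Y., and Thielscher, M. 2007. Iterated belief revision, revised. *Artificial Intelligence* 171:1–18.

Katsuno, H., and Mendelzon, A. O. 1991. Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52:263–294.

Lehmann, D.; Magidor, M.; and Schlechta, K. 2001. Distance semantics for belief revision. *Journal of Symbolic Logic* 66:295–317.

Nayak, A. C.; Pagnucco, M.; and Peppas, P. 2003. Dynamic belief revision operators. *Artificial Intelligence* 146:193–228.

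## Appendix

Throughout, the prior state $\Psi$ is fixed.

**Proposition 1.** *(Imp), (IIAI) and (Loop$_2$) are equivalent, and (Loop$_{k+1}$) entails (Loop$_k$).*

**Proof:** If $A\wedge B\equiv C\wedge B$, then $B\to A\equiv B\to C$. So (Imp) entails (IIAI). Conversely, let $A$ exclude $B$ and put $C=B\to A$. Then $C\wedge B\equiv A\wedge B$ and $C\preceq A\prec A\wedge B$. Hence $C$ excludes $B$, and (IIAI) gives (Imp).

(Loop$_2$) concerns two inputs that exclude $B_1\vee B_2$ and have equivalent conjunctions with it. Applied to both orders of $B_1,B_2$, it says that the two posterior orderings agree on this pair. That is the ordering form of (IIAI). For the last claim, list the pair $(A_1,B_1)$ twice. ∎

**Proposition 2.** *(a) Given (C2), (Loop$_3$) entails (ω1)–(ω3). (b) Given (C1) and (C2), (Loop$_4$) entails (Sym). (c) (P) entails (Sym).*

**Proof:** Put $X=A\wedge B$, $Y=\neg A\wedge B$ and $Z=A\wedge\neg B$.

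**(a)** Let $A$ and $B$ counteract. Then $A\prec X$ and $B\prec X$, so $Z\sim A$ and $Y\sim B$. In particular, $Y$ and $Z$ are consistent. If $X$ is inconsistent, then $\neg B\in[(\Psi\ast B)\ast A]$ and all three postulates hold. Otherwise, by (1), they respectively say:

$$\begin{aligned}Z\preceq Y\text{ and }Y\preceq_A X&\ \Rightarrow\ Z\preceq_B X,\\ Z\preceq Y\text{ and }Y\prec_A X&\ \Rightarrow\ Z\prec_B X,\\ Z\prec Y\text{ and }Y\preceq_A X&\ \Rightarrow\ Z\prec_B X.\end{aligned}\tag{3}$$

By (C2), $\preceq_X$ and $\preceq$ agree on $Y,Z$. A failure of any line therefore gives $Z\preceq_X Y$, $Y\preceq_A X$ and $X\preceq_B Z$, with some comparison strict. This contradicts (Loop$_3$) for $(A_1,A_2,A_3)=(X,A,B)$ and $(B_1,B_2,B_3)=(Z,Y,X)$.

**(b)** Let $A,\neg A\notin[\Psi\ast B]$, so that $X\sim Y\sim B$. Since $B\to A\equiv\neg Y$ and $B\to\neg A\equiv\neg X$, (Sym) says:

$$X\prec_{\neg Y}Y\ \Rightarrow\ Y\prec_{\neg X}X.\tag{4}$$

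If $B\sim\top$, then $\neg X$ does not exclude $B$, and the consequent follows from (2) alone. Otherwise $\neg B\sim\top\prec B$, so each of $\neg Y,\neg B,\neg X,\top$ excludes $B$. A failure of (4), together with (C2) and (C1), gives

$$X\prec_{\neg Y}Y,\qquad Y\sim_{\neg B}X,\qquad X\preceq_{\neg X}Y,\qquad Y\sim_\top X.$$

This contradicts (Loop$_4$) for these four inputs and $(B_1,\dots,B_4)=(X,Y,X,Y)$.

**(c)** From $A\notin[\Psi\ast B]$ we get $\neg(B\to\neg A)\notin[\Psi\ast B]$. By (P), the set $[(\Psi\ast(B\to\neg A))\ast B]$ contains $B\to\neg A$. It also contains $B$, and hence $\neg A$. ∎

**Theorem 1.** *Given AGM and (Eq): (a) POI operators are characterised by (C1), (C2), (P), (Imp) and (ω1)–(ω3); (b) BOI operators by (C1)–(C4), (Imp), (ω1)–(ω3) and (Sym); (c) OP operators by (C1) and (Loop$_4$).*

**Proof:** We use three lemmas. The first reduces the problem to finite subalgebras, by adapting Grove's passage from sentences to worlds.

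For a subalgebra $F$ of $L$, let $F^\pm$ be the Boolean algebra $F\times F$. Write $X^+$ for $(X,\bot)$ and $Y^-$ for $(\bot,Y)$, and identify $X^+\vee Y^-$ with the set of points $[\![X]\!]^+\cup[\![Y]\!]^-$. Put

$$B^A=(A\wedge B)^+\vee(\neg A\wedge B)^-,$$

which is the image of $[\![B]\!]$ under $r_A$. The map $B\mapsto B^A$ preserves $\wedge$ and $\vee$. A *signed ordering on $F$* is a Grove ordering $\trianglelefteq$ of $F^\pm$ such that, for all $X,Y$ and consistent $A$ in $F$:

> **(S1)** $X^+\trianglelefteq Y^+$ iff $X\preceq Y$.
>
> **(S2)** If $A$ excludes $X\vee Y$, then $X^A\trianglelefteq Y^A$ iff $X\preceq_A Y$.

It is *basic* if it also satisfies:

> **(S3)** $X^-\trianglelefteq Y^-$ iff $X\preceq Y$.
>
> **(S4)** $X^+\trianglelefteq X^-$.

It is *proper* if it is basic and (S4) is strict for consistent $X$.

**Lemma 1.** *The following are equivalent: (i) $\Psi$ is represented by an OP assignment; (ii) there is a signed ordering on $L$; (iii) there is a signed ordering on every finite subalgebra of $L$. The same holds for BOI assignments and basic orderings, and for POI assignments and proper orderings.*

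**From (i) to (ii):** Rank the nonempty members of $L^\pm$ by their least points, and put $\bot$ last. This is a Grove ordering. (S1) and (S2) are trivial if $X\vee Y$ is inconsistent. Otherwise, $X\preceq Y$ iff $m(X\vee Y)$ meets $[\![X]\!]$, which holds iff $X^+\trianglelefteq Y^+$. If $A$ excludes $X\vee Y$, then $m(A,X\vee Y)$ is given by the second clause of its definition. So it meets $[\![X]\!]$ iff $X^A\trianglelefteq Y^A$, which yields (S2). Conditions (S3) and (S4), and the strict form of (S4), follow directly from the corresponding conditions on points.

**Equivalence of (ii) and (iii):** One direction is restriction. For the other, introduce a propositional variable for each statement $U\trianglelefteq V$ with $U,V\in L^\pm$. Each instance of a requirement on $\trianglelefteq$ is a formula in finitely many of these variables. Any finite set of instances concerns a finite subalgebra, and so is satisfiable by (iii). Compactness gives (ii).

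**From (ii) to (i):** For $U\in L^\pm$ let ${\downarrow}U=\{V:V\trianglelefteq U\}$, and for $p\in W^\pm$ let

$$c(p)=\bigcup_{U\ni p}{\downarrow}U.$$

These sets are initial segments of a TPO, so they are linearly ordered by inclusion. Order the points by inclusion of their sets $c(p)$, with one refinement: among points sharing a set that has no greatest element, put the positive points strictly below the negative ones. Call the resulting TPO $\leq$.

Let $U\neq\bot$. Every $p\in U$ has $c(p)\supseteq{\downarrow}U$. A finite union of elements strictly above $U$ is again strictly above $U$, so it cannot contain $U$. By compactness, some $p\in U$ belongs to no element strictly above $U$, and then $c(p)={\downarrow}U$. Hence $U$ has least points, namely those $p\in U$ with $c(p)={\downarrow}U$. The refinement does not separate these. So $\leq$ is an OP assignment. Moreover,

$$\text{some least point of $U$ lies in $V$}\quad\text{iff}\quad U\wedge V\trianglelefteq U.\tag{5}$$

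Indeed, if $p$ is such a point, then $U\wedge V\in c(p)={\downarrow}U$. Conversely, if $U\wedge V\trianglelefteq U$, then $U\wedge V$ is nonempty and level with $U$, so its least points are least in $U$.

By (5), (S1) and (1), $m(A)$ meets $[\![C]\!]$ iff $\neg C\notin[\Psi\ast A]$. Hence $\mathrm{Th}(m(A))=[\Psi\ast A]$. If $m(A)$ meets $[\![B]\!]$, then (2) gives

$$[(\Psi\ast A)\ast B]=\{C: B\to C\in\mathrm{Th}(m(A))\}=\mathrm{Th}(m(A,B)).$$

Otherwise $A$ excludes $B$. By (5), $m(A,B)$ then meets $[\![C]\!]$ iff $(B\wedge C)^A\trianglelefteq B^A$. By (S2) and (1), this holds iff $\neg C\notin[(\Psi\ast A)\ast B]$. So $\leq$ represents $\Psi$.

Now let $\trianglelefteq$ be basic. The set $c(x^+)$ is the union of the sets ${\downarrow}X^+$ with $X$ true at $x$, and likewise for $x^-$. By (S1) and (S3), both $x^+\leq y^+$ and $x^-\leq y^-$ therefore say that for each $X$ true at $x$ there is a $Y$ true at $y$ with $X\preceq Y$. By (S4), $c(x^+)\subseteq c(x^-)$, and so $x^+\leq x^-$.

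Finally, let $\trianglelefteq$ be proper, and suppose that $c(x^+)=c(x^-)$. If this set had a greatest element $V$, we would have $V\trianglelefteq X^+$ for some $X$ true at $x$. Since $X^-\in c(x^-)$, this would give $X^-\trianglelefteq V\trianglelefteq X^+$, contrary to properness. So the refinement applies, and $x^+<x^-$ in every case. This proves Lemma 1.

**Soundness.** Let $\Psi$ be represented by an OP assignment, with signed ordering $\trianglelefteq$. Under the hypotheses of (Loop$_k$), (S2) gives

$$B_i^{A_i}\trianglelefteq B_{i+1}^{A_i}=B_{i+1}^{A_{i+1}}\quad\text{for all }i.$$

All these elements are therefore level, and (S2) gives the conclusion of (Loop$_k$). If $B\vdash A$, then $m(A,B)=m(B)$, which is (C1).

For a BOI assignment, $m(A,B)=m(B)$ also holds when $B\vdash\neg A$, which is (C2). Next let $X\vdash A$ and $Y\vdash\neg A$ be consistent. If $A$ does not exclude $X$, then $X\sim_A\top\prec_A Y$. If it does, then $\preceq_A$ compares $X$ with $Y$ as $\trianglelefteq$ compares $X^+$ with $Y^-$. So (S3) and (S4) give (C3) and (C4), and properness gives (P). Propositions 1 and 2 supply (Imp), (ω1)–(ω3) and (Sym).

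**Preparation for completeness.** Each of the three lists entails (C1) and (IIAI). By Lemma 1, it suffices to construct a signed ordering of the appropriate kind on a given finite subalgebra $F$. For the rest of this proof, sentences range over $F$, and lower-case letters $u,v,w,x,y,z$ range over its atoms, which we call *cells*.

In any Grove ordering, a consistent sentence is level with its lowest cell. Also, $A$ excludes a sentence iff it excludes each of its cells. So it is enough to find a TPO on the signed cells $x^+,x^-$ and to verify the conditions for cells $X,Y$.

Put $O_A=\{x^A: A\text{ excludes }x\}$. This set contains $y^-$ for every $y\vdash\neg A$, and $x^+$ for every cell $x\vdash A$ that is not $\preceq$-least in $A$. Call two signed cells *linked* if they lie in a common $O_A$. By (IIAI), the way in which $\preceq_A$ compares the underlying cells is then the same for every such $A$. We call it the *observed comparison* of the two signed cells.

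Call $(x,y)$ a *test* if $x\neq y$ and $w\prec x$ for some cell $w\neq y$. Then $x^+$ and $y^-$ are linked iff $(x,y)$ is a test, in which case both lie in $O_{\neg y}$. For a test, record the observed comparison by

$$t(x,y)=\begin{cases}-1&\text{if }x\prec_{\neg y}y,\\ 0&\text{if }x\sim_{\neg y}y,\\ 1&\text{if }y\prec_{\neg y}x.\end{cases}$$

**Lemma 2.** *Assume (C1), (C2) and (Imp).*

*(a) On $F$, (ω1), (ω2) and (ω3) are respectively equivalent to the following conditions on all distinct tests $(x,y)$ and $(x,z)$ with $z\preceq y$:*

> **(T1)** If $t(x,y)\geq0$, then $t(x,z)\geq0$.
>
> **(T2)** If $t(x,y)=1$, then $t(x,z)=1$.
>
> **(T3)** If $t(x,y)\geq0$ and $z\prec y$, then $t(x,z)=1$.

*These hold automatically unless $y$ and $z$ are exactly the cells strictly below $x$.*

*(b) On $F$, (Sym) is equivalent to the following condition on all distinct cells with $\top\prec x\sim y$:*

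> **(T4)** If $t(x,y)=-1$, then $t(y,x)=-1$.

*This holds automatically if a third cell is level with $x$ and $y$.*

**Regarding (a):** Suppose that $w\prec x$ for some $w\notin\{y,z\}$. Then $x^+,y^-,z^-\in O_{w\vee x}$, and (T1)–(T3) follow from (C2) and the transitivity of $\preceq_{w\vee x}$. If there is no such $w$, then, both pairs being tests, the cells strictly below $x$ are exactly $y$ and $z$. In that case $A=x\vee z$ and $B=x\vee y$ counteract, and the three lines of (3) are (T1)–(T3).

Conversely, take any instance of (3), and let $x,y,z$ be $\preceq$-least cells of $X,Y,Z$. By (C1) and (C2), $X\sim_A x$, $Y\sim_A y$, $X\sim_B x$ and $Z\sim_B z$. Also $x^+,y^-\in O_A$ and $x^+,z^-\in O_B$. So each line of (3) follows from the corresponding condition on $(x,y)$ and $(x,z)$.

**Regarding (b):** Under the stated condition, both $(x,y)$ and $(y,x)$ are tests, and (T4) is (4) for $A=x$ and $B=x\vee y$. Conversely, we saw that (4) holds whenever $B\sim\top$. If $\top\prec B$, then (C1) and (C2) reduce (4) to (T4) for least cells $x,y$ of $X,Y$.

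If $u$ is a third cell on the same level, then

$$t(x,y)=t(u,y)=t(u,x)=t(y,x).$$

The outer equalities follow from (C1) for the inputs $\neg y$ and $\neg x$, and the middle one from (C2) for $\neg x\wedge\neg y$. This proves Lemma 2.

**Lemma 3.** *Assume the postulates of Theorem 1(b). Let $(x,y)$ and $(x',y')$ be tests with $x\preceq x'$, $y'\preceq y$ and $t(x,y)\geq0$. Then $t(x',y')\geq t(x,y)$. If $x\prec x'$ or $y'\prec y$, then $t(x',y')=1$.*

We distinguish three cases.

**(i) $x'=x$.** The claim is trivial if $y'=y$, and otherwise follows from (T1)–(T3).

**(ii) $x'\notin\{x,y\}$.** Then $(x',y)$ is a test. By (C1), $\preceq_{\neg y}$ and $\preceq$ agree on $x,x'$. Hence $t(x',y)\geq t(x,y)$, with $t(x',y)=1$ if $x\prec x'$. Now apply (i) to $(x',y)$ and $(x',y')$.

**(iii) $x'=y$.** Then $x\preceq y$. Since $t(x,y)\geq0$, (C3) forces $x\sim y$ and (C4) forces $t(x,y)=0$. The pair $(y,x)$ is also a test. We have $t(y,x)\leq0$ by (C4) and $t(y,x)\neq-1$ by (T4), so $t(y,x)=0$. As $y'\preceq y\sim x$, case (i) applies to $(y,x)$ and $(y,y')$ and gives the claim. This proves Lemma 3.

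**Completeness for (a) and (b).** The list in (a) entails the list in (b), by Proposition 2(c). So assume the latter. We interleave two copies of $\preceq$, in a manner familiar from the theory of biorders [Doignon, Ducamp, and Falmagne, 1984].

For cells $u,v$, possibly equal, a *witness* for $(u,v)$ is a test $(x,y)$ with $x\preceq u$, $v\preceq y$ and $t(x,y)\geq0$. It is *strict* if $t(x,y)=1$, $x\prec u$ or $v\prec y$. Set $s(u,v)=1$ if there is a strict witness, $s(u,v)=0$ if there is a witness but no strict one, and $s(u,v)=-1$ if there is no witness.

On tests, $s=t$. Indeed, a test with $t\geq0$ is its own witness, which gives $s\geq t$, and Lemma 3 gives $s\leq t$.

Let $\trianglelefteq$ compare cells of equal sign as $\preceq$ does. Let it put $u^+$ below, level with or above $v^-$ according as $s(u,v)$ is $-1$, $0$ or $1$. This relation is complete. If it were not transitive, it would contain a cycle of length three with a strict step. Such a cycle must involve both signs, so it can be written

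$$v'^-\trianglelefteq v^-\trianglelefteq u^+\trianglelefteq u'^+\trianglelefteq v'^-,$$

with $u=u'$ or $v=v'$. By the second step $(u,v)$ has a witness, and every such witness is also one for $(u',v')$. If any of the first three steps were strict, $(u',v')$ would have a strict witness, contradicting the fourth step. The fourth step is not strict either, since $(u',v')$ has a witness. So $\trianglelefteq$ is a TPO.

(S1) and (S3) hold by construction. (S2) holds by (C1) and (C2) for equal signs, and by $s=t$ for opposite signs. A witness $(x,y)$ for $(u,u)$ has $x\preceq u\preceq y$ and $t(x,y)\geq0$. By (C3) and (C4), it then has $x\sim u\sim y$ and $t(x,y)=0$, so it is not strict. This gives (S4). Under (P) there is no such witness at all, and the ordering is proper.

**Completeness for (c).** Assume (C1) and (Loop$_4$). Form a graph whose vertices are all signed cells other than the $x^+$ with $x\sim\top$, which lie in no $O_A$. Distinct vertices are adjacent if they are linked. A *strict cycle* is a closed walk along which every observed comparison is weakly increasing, and at least one is strictly so. We show that there is none.

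Suppose otherwise, and take a shortest one. A strict cycle of length $k$ violates (Loop$_k$): take the underlying cells as the $B_i$, and choose $A_i$ so that $O_{A_i}$ contains the $i$th edge. So by Proposition 1 its length is at least five. Its vertices are distinct, since otherwise it would split into two shorter closed walks, one of them strict.

It also has no chord. A chord would divide it into two arcs, one of which contains a strict step and runs, say, from $p$ to $q$. If $q$ is observed to be weakly below $p$, the chord closes this arc into a shorter strict cycle. If $p$ is observed to be strictly below $q$, the chord closes the other arc into one. Hence every vertex of the cycle is non-adjacent to at least two others.

As there are at least five vertices, there are at least three cells. So any two negative vertices $x^-,y^-$ are adjacent, via the input $\neg x\wedge\neg y$. Unless $y$ is the unique $\preceq$-least cell, $y^-$ is also adjacent to every positive vertex other than $y^+$. The cycle therefore has at most one negative vertex, and at least four positive ones. But any two positive vertices are adjacent, via $\top$. This gives a chord, a contradiction.

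It follows that the reflexive transitive closure of the observed weak comparisons is a preorder in which observed strict comparisons remain strict. Extend the partial order of its equivalence classes to a linear order. Then place the omitted signed cells together, strictly below everything else. The resulting TPO satisfies (S2) by construction. It satisfies (S1) because $O_\top$ contains all positive vertices and $\preceq_\top$ equals $\preceq$ by (C1). ∎

**Corollary 1.** *BOI operators are characterised by (C1)–(C4) and (Loop$_4$), and POI operators by admissibility and (Loop$_3$).*

**Proof:** Every (Loop$_k$) was shown to be sound above. The converses follow from Propositions 1 and 2 and Theorem 1. ∎

**Corollary 2.** *For finite $L$, BOI operators are characterised by (C1), (C2), (Sym) and (α1)–(α3).*

**Proof:** For soundness, only (α1)–(α3) remain to be checked, and Booth & Chandler already noted that these hold. Their antecedents give

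$$r_C(z)\leq z^-\leq y^-\leq x^+\leq r_C(x),$$

with a strict step in the case of (α2) and (α3), and revision by $C$ does not promote $x$.

For the converse, take $F=L$. Let $x\in[\![A]\!]$, $y\in[\![\neg A]\!]$ and $y\preceq_A x$. Then $x$ is not least in $[\![A]\!]$, and hence not least in $W$. So (α1) and (α2), with $z=y$ and $C=\top$, give the contrapositives of (C3) and (C4).

If $x^+,y^-\in O_A\cap O_C$, then (α1) and (α2), with $z=y$ and applied in both directions, show that $\preceq_A$ and $\preceq_C$ agree on $x,y$. For equal signs, agreement follows from (C1) and (C2). So (IIAI), and with it (Imp), holds.

Finally, (α1)–(α3) with $A=\neg y$ and $C=\neg z$ give (T1)–(T3). Apply Lemma 2(a) and Theorem 1(b). ∎

**Theorem 2.** *Given AGM and (Eq), if no state has a complete belief set, then the POI, BOI and OP operators are characterised by (Imp) together with, respectively, admissibility, (C1)–(C4), and (C1).*

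**Proof:** By Proposition 1, Theorem 1(c) and Corollary 1, it suffices to derive (Loop$_4$) from (IIAI). We do so by reproducing any loop inside a single posterior ordering.

Every belief set $[\Phi]$ has infinitely many models. Otherwise some $B$ would be true in exactly one of them, and $[\Phi\ast B]=\mathrm{Cn}([\Phi]\cup\{B\})$ would be complete.

Let $A_i,B_i$, for $1\leq i\leq4$, satisfy the hypotheses of (Loop$_4$). Choose five distinct worlds: a model $w$ of $[\Psi]$, and a model $w_i$ of $[(\Psi\ast A_i)\ast B_i]$ for each $i$. Choose pairwise inconsistent sentences $E,D_1,\dots,D_4$, true at $w,w_1,\dots,w_4$ respectively, with $D_i\vdash B_i$.

By (1), $E\sim\top$ and $D_i\sim_{A_i}B_i$. Both $A_i$ and $A_{i+1}$ exclude $B_{i+1}$ and have the same conjunction with it. So (IIAI) also gives $D_{i+1}\sim_{A_i}B_{i+1}$. Thus $\preceq_{A_i}$ compares $D_i$ with $D_{i+1}$ just as it compares $B_i$ with $B_{i+1}$.

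Now put

$$A=E\vee\bigvee_{i=1}^{4}(A_i\wedge D_i).$$

Then $A\wedge D_i\equiv A_i\wedge D_i$ and $A\sim\top\preceq A_i\prec A_i\wedge D_i$. So $A$ excludes each $D_i$. Since $D_{i+1}\vdash B_{i+1}$, we also have

$$A\wedge(D_i\vee D_{i+1})\equiv A_i\wedge(D_i\vee D_{i+1}).$$

By (IIAI), $\preceq_A$ and $\preceq_{A_i}$ agree on $D_i,D_{i+1}$. Hence

$$D_1\preceq_A D_2\preceq_A D_3\preceq_A D_4\preceq_A D_1.$$

By transitivity all four comparisons are ties, and so $B_i\sim_{A_i}B_{i+1}$ for all $i$. ∎

**Proposition 3.** *For finite $L$, given (C1), (C2) and (Imp): (a) (ω1)–(ω3) hold at $\Psi$ if no world has exactly two worlds strictly below it; (b) (Sym) holds at $\Psi$ if no level above the lowest has exactly two worlds.*

**Proof:** Apply Lemma 2 with $F=L$. If $[\Psi]$ has at least three models, then every world has either no worlds or at least three strictly below it. ∎

**Proposition 4.** *For a language with two atoms: (a) the lists in Theorem 1(a) and 1(b) are independent, given AGM and (Eq); (b) some operator satisfies AGM, (Eq), (C1)–(C4), (α1)–(α3) and (Loop$_3$) without being an OP operator.*

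**Proof:** Let $W=\{a,b,c,d\}$. Natural revision is a BOI operator that violates (P), which settles the case of (P).

In each remaining example, the states are the TPOs on $W$, revised lexicographically, together with one further state $\Psi$. The former are represented by POI assignments, and so satisfy all the postulates. For $\Psi$ we specify a prior $\preceq$ and let $\Psi\ast A$ be a TPO that depends only on $[\![A]\!]$ and has lowest level $\min(\preceq,[\![A]\!])$. This secures AGM and (Eq). Recall that (P) entails (C3), (C4) and (Sym).

**(a)(i) Regarding (C1) and (C2):** Let $a\prec b\prec c\prec d$, and put all $A$-worlds below all $\neg A$-worlds in $\preceq_A$. Within these two groups keep the prior order, with one exception. In the first example, reverse the order of the non-minimal $A$-worlds. In the second, reverse that of the $\neg A$-worlds.

Of (C1) and (C2), the first example violates only (C1) and the second only (C2). Both satisfy (IIAI) and (P). Both satisfy (ω1)–(ω3), since $A\in[(\Psi\ast A)\ast B]$ whenever $A\wedge B$ is consistent.

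**(ii) Regarding (Imp):** With the same prior, revise lexicographically by $a\vee d$. For every other input, move its least model to the front and leave the rest unchanged. As the prior has no ties, this operator is admissible. (Imp) fails for $A=a\vee d$ and $B=c\vee d$, since $d\prec_A c$ but $c\prec_{\neg c}d$.

Now let $A$ and $B$ counteract, with $A\preceq B$. Then $B$ is false at $a$, since otherwise $a$ would be the least model of both. So $B\neq a\vee d$. As $B$ excludes $A$, revision by $B$ leaves the order of the $A$-worlds unchanged. As $A$ excludes $B$, it follows that $\neg B\in[(\Psi\ast B)\ast A]$. Hence (ω1)–(ω3) hold.

**(iii) Regarding the other postulates:** Each row below gives a prior, and a value for every test within $\{a,b,c\}$.

| Row | Prior | Values | Fails |
|---|---|---|---|
| 1 | $a\sim b\prec c\prec d$ | $t(c,a)=-1,\ t(c,b)=0$ | (ω1) |
| 2 | $a\sim b\prec c\prec d$ | $t(c,a)=0,\ t(c,b)=1$ | (ω2) |
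| 3 | $a\prec b\prec c\prec d$ | $t(b,c)=-1,\ t(c,a)=t(c,b)=0$ | (ω3) |
| 4 | $a\prec b\prec c\prec d$ | $t(b,c)=0,\ t(c,a)=t(c,b)=1$ | (C3) |
| 5 | $a\prec b\sim c\prec d$ | $t(b,c)=t(c,b)=1$ | (C4) |
| 6 | $a\prec b\sim c\prec d$ | $t(b,c)=0,\ t(c,b)=-1$ | (Sym) |

For $A=d$, put $d$ first and keep the prior order on the rest. For any other $A$, put $\min(\preceq,[\![A]\!])$ first and $d$ last. At most two worlds remain. If there are two, order them by $\preceq$ when they agree on $A$, and by the prescribed value of $t$ when they do not.

This always defines a TPO. Postulates (C1), (C2) and (IIAI) hold by construction, and the tests involving $d$ have $t(d,y)=1$ and $t(x,d)=-1$. Postulates (C3), (C4) and (P) now say, respectively, that on tests $t(x,y)=-1$ if $x\prec y$, that $t(x,y)\leq0$ if $x\preceq y$, and that $t(x,y)=-1$ if $x\preceq y$. Comparing the table with these conditions and with (T1)–(T4), we see that each row violates exactly the indicated member of the list in Theorem 1(b). Rows 1–3 also satisfy (P), and so serve for Theorem 1(a) as well.

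**(b)** Take row 6. It satisfies (C1)–(C4) and violates (Sym). By Proposition 2(b) it violates (Loop$_4$), and so it is not an OP operator.

The antecedents of (α1)–(α3) require a test $(x,y)$ with $t(x,y)\geq0$. So $x=d$ or $(x,y)=(b,c)$. In the first case the consequents hold, because $d$ is strictly last unless promoted. In the second, (α2) is vacuous, and it suffices to show that $a\prec_C b$ and $c\preceq_C b$ whenever $b\notin\min(\preceq,[\![C]\!])$. If $C$ is false at $b$, this follows from (C2)–(C4). If $C$ is true at $b$, then $a$ is promoted and $b\sim_C c$.

Finally, suppose that (Loop$_3$) fails. Replace each $B_i$ by one of its $\preceq_{A_i}$-least worlds, which by (IIAI) is also $\preceq_{A_{i-1}}$-least. We obtain at most three pairwise linked signed worlds whose observed comparisons form a cycle with a strict step. Let $A$ be false at exactly those worlds that occur in it negatively. Since $|W|=4$, $A$ is consistent.

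Each world $x$ that occurs positively satisfies $A$, because $x^+$ and $x^-$ are not linked. It also has an $A$-world strictly below it. If at most one world occurs negatively, this follows from the signed worlds being linked. If $y$ and $z$ both do, it follows because $(x,y)$ and $(x,z)$ are tests and no world in this prior has exactly two worlds strictly below it. So the whole cycle lies in $O_A$, contradicting the transitivity of $\preceq_A$. ∎
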